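# Approximating power indices in explicitly given games: a conditionally tight lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract** Random sampling approximates the Banzhaf and Shapley–Shubik indices to within ε using O(1/ε²) evaluations of a game. Oracle lower bounds leave open whether an algorithm that reads the description of the game can converge faster. We show that for network flow games with capacities written in binary, no randomized algorithm approximates either index in time $L^{O(1)}\varepsilon^{-c}$ with $c<2$, where $L$ is the length of the description. The result assumes that recovering the key of the Legendre pseudorandom function from few outputs takes nearly as long as exhaustive search. It also follows from a second hypothesis, on counting solutions of trace equations over binary fields. Under either hypothesis, the same bound holds for the acceptance probability of a Boolean circuit, so the Monte Carlo exponent is optimal even when the program being sampled is known. We also prove, unconditionally, that the Shapley–Shubik index of network flow games admits exactly the same exponents as this general circuit problem.

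**Keywords** Power indices · Network flow games · Monte Carlo methods · Fine-grained complexity · Legendre symbol

## 1 Introduction

A power index is the probability that an agent is critical in a randomly formed coalition. It can therefore be estimated by sampling, and each additional decimal digit of accuracy multiplies the number of samples by one hundred. Bachrach et al. [2] analyzed this method and proved lower bounds for algorithms that access the game through an oracle. They pointed out that these bounds do not cover succinctly represented games, and asked whether better methods exist in restricted domains, including network reliability domains.

The restriction matters, because in applications the description of the game is available, and it can help. In a weighted voting game, a Banzhaf index is the difference of two normalized knapsack counts, so it can be approximated with a nearly linear dependence on 1/ε [26]. An oracle argument cannot exclude a similar improvement for every game that has an efficient evaluation procedure.

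We show that such an improvement is impossible under either of two hypotheses, stated in Sect. 2.3. The first is a weak form of the conjectured security of the Legendre pseudorandom function. The second says that a certain counting problem over binary fields requires essentially exhaustive search. Some hypothesis is needed, since P = PP would allow exact computation of the indices in polynomial time.

**Theorem 1** *Assume the Legendre hypothesis or the trace hypothesis, and let $c<2$. For each of the following quantities, no randomized algorithm achieves additive error ε, with probability at least 2/3, in time $L^{O(1)}\varepsilon^{-c}$ on all inputs of length $L$:*

1. *the acceptance probability of a Boolean circuit;*
2. *the Shapley–Shubik index of an agent in a network flow game with capacities written in binary;*
3. *the Banzhaf index of an agent in such a game.*

Sampling attains $c=2$ in all three cases.

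The usual reduction encodes a search among $N$ candidates as a probability that is either 0 or at least $1/N$. It needs accuracy about $1/N$, and so rules out only $c<1$. We instead express the answer to a search problem as an average of character sums. Each sum ranges over all $N$ candidates, but by Weil's theorem it has magnitude only about $\sqrt N$. Each can also be evaluated quickly by counting points on a curve. Accuracy about $1/\sqrt N$ then suffices. Ordinary sampling reaches this accuracy in about $N$ steps, the cost of exhaustive search, and any smaller exponent beats exhaustive search.

### 1.1 Structure of the paper

Section 2 defines the games, the estimation problems and the hypotheses. Section 3 reviews earlier work. Section 4 turns fast estimation into fast search and proves part 1 of Theorem 1. Section 5 embeds estimation problems in network flow games and proves parts 2 and 3. Section 6 shows that a black-box reduction from satisfiability cannot give these results. Section 7 concludes.

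## 2 Model and definitions

Logarithms are to base 2. Algorithms are classical and uniform, and all precomputation counts toward their running time.

### 2.1 Network flow games and power indices

A *simple game* on a set $I$ of $n$ agents is a function $v:2^I\to\{0,1\}$. Agent $i$ is *critical* for $S\subseteq I\setminus\{i\}$ if $v(S)=0$ and $v(S\cup\{i\})=1$. All our games are monotone.

Let $\pi_i(\theta)$ be the probability that $i$ is critical when each other agent joins $S$ independently with probability θ. The Banzhaf and Shapley–Shubik indices satisfy
$$\beta_i=\pi_i(1/2),\qquad sh_i=\int_0^1\pi_i(\theta)\,d\theta. \tag{1}$$
The second formula, due to Owen [21], follows by ordering the agents according to independent uniform arrival times.

A *network flow game* [3] consists of a directed graph, a source $s$, a target $t$, positive integer capacities and a quota $q$. Numbers are written in binary. Every edge is an agent, and a coalition wins if its edges can carry $q$ units of flow from $s$ to $t$.

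### 2.2 Estimation problems

An estimation problem *admits exponent* $c>0$ if a randomized algorithm achieves additive error ε, with probability at least 2/3, in time $L^{O(1)}\varepsilon^{-c}$. Taking the median of $O(\log(1/\delta))$ runs reduces the failure probability to δ.

*Circuit estimation* asks for the probability that a given circuit accepts a uniform input. Gates have two inputs, and the size $|C|$ of a circuit counts its inputs and gates.

It will be useful to keep stored data separate from computation. A *sampler* consists of a circuit $C$ and $d\ge0$ tables. Each table lists distinct bit strings of a common length, and its number of rows is a power of two, at least 2. The circuit receives one uniformly random row from each table and some uniformly random *free bits*, all independent. We write μ for its acceptance probability and $R$ for the total number of rows.

A *$c$-estimator* is an algorithm that estimates μ to within ε, with probability at least 2/3, in time
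$$O\!\left(2^{K(d+\log^2|C|)}\,(R+1)^K\,\varepsilon^{-c}\right) \tag{2}$$
for some constant $K$. Tables can be built into a circuit at polynomial cost. Hence a $c$-estimator exists whenever circuit estimation admits exponent $c$.

### 2.3 The two hypotheses

For an odd prime $p$, let $\chi:\mathbb F_p\to\{-1,0,1\}$ be the Legendre symbol. The *Legendre pseudorandom function* with key $k\in\mathbb F_p$ maps $a$ to $\chi(k+a)$ [9,14].

In *γ-key recovery*, an algorithm receives $p$ and $\lceil p^\gamma\rceil$ pairs $(a_j,\chi(k+a_j))$, where the $a_j$ are independent and uniform. It must output $k$ with probability at least 2/3, for every sufficiently large prime $p$ and every key $k$.

**Legendre hypothesis** *For every $\eta>0$ there is $\gamma\in(0,1)$ such that γ-key recovery cannot be solved in randomized time $O(p^{1-\eta})$.*

The best attacks we know of take $p^{1-2\gamma+o(1)}$ steps for $\gamma\le1/4$, and they are allowed to choose the points $a_j$ [6,15]. The hypothesis asks only that the optimal exponent tend to 1 as γ tends to 0.

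Let $\mathrm{Tr}:\mathbb F_{2^r}\to\mathbb F_2$ be the trace. A *trace system* is a list of equations $\mathrm{Tr}\,f_j(x)=0$ in one unknown $x\in\mathbb F_{2^r}$. The field is specified by an irreducible polynomial, and each $f_j\in\mathbb F_{2^r}[x]$ by its coefficients.

**Trace hypothesis** *For every $\eta>0$ there is κ such that the solutions of trace systems with at most $r^\kappa$ equations, each of degree at most $r^\kappa$, cannot be counted in bounded-error randomized time $O(2^{(1-\eta)r})$.*

We introduce the trace hypothesis here, and it has not received the scrutiny given to the Legendre function. We include it because either hypothesis alone implies Theorem 1.

## 3 Related work

Estimating a mean from black-box samples requires $\Omega(1/\varepsilon^2)$ queries when the domain is large enough [8]. For the Banzhaf index, [2] rules out superpolynomial accuracy with polynomially many oracle queries. Exact computation of this index in network flow games is #P-complete [3]. None of these results determines the exponent of 1/ε for explicit inputs.

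The closest result is that of Feischl, Gräßle and Zehetgruber [11]. Assuming that satisfiability requires exhaustive search, they rule out quadrature methods of higher order than Monte Carlo for functions given by neural networks. Their reduction tests whether the integrand vanishes. Such a test yields exponent 2 when the permitted error scales with the $L^2$ norm of the integrand, because an indicator of density $1/N$ has norm $1/\sqrt N$. For absolute error in a probability, which is the guarantee considered in [2], it yields only exponent 1.

Dell and Lapinskas [10] note a conditional lower bound on the dependence on ε in approximate counting, with exponent about 1/2. We know of no earlier reduction from a search or exact counting problem that gives exponent 2 for circuit estimation.

Quantum algorithms attain exponent 1 when given the code of the sampler [7,17]. Under either hypothesis, Theorem 1 shows that this quadratic advantage persists against classical algorithms that also inspect the code.

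Our proofs use several existing ideas. Russell and Shparlinski [24] use correlations and Weil's bound to identify hidden polynomials from Legendre symbols. Valiant [27] expands powers of correlations to find one correlated pair among many. The last step of our key recovery is a table lookup of the kind used by Khovratovich [16]. The network construction draws on the simulation of circuits by flows with exponential capacities [13], maximum-weight closures [22], negation on a slice [5], and series–parallel amplification [20].

## 4 Replacing exhaustive search by estimation

### 4.1 Averages of character sums

We use two known results. The first is Weil's bound [19, Theorems 5.38 and 5.41].

**Theorem 2 (Weil)** *If $f\in\mathbb F_p[x]$ is monic of odd degree $D$, then*
$$\Big|\sum_{x\in\mathbb F_p}\chi(f(x))\Big|\le(D-1)\sqrt p .$$
*If $f\in\mathbb F_{2^r}[x]$ has odd degree $D$, then*
$$\Big|\sum_{x\in\mathbb F_{2^r}}(-1)^{\mathrm{Tr} f(x)}\Big|\le(D-1)2^{r/2}.$$

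**Theorem 3 (Point counting)**

(a) *For each fixed odd $D$, the solutions of $y^2=f(x)$ over $\mathbb F_p$, where $f$ is monic and squarefree of degree $D$, can be counted deterministically in time polynomial in $\log p$* [25,23,1].

(b) *The solutions of $y^2+y=f(x)$ over $\mathbb F_{2^r}$ can be counted deterministically in time polynomial in $r$ and $\deg f$* [18, Theorem 1].

By the standard simulation of machines by circuits, these algorithms yield circuits that can be constructed in polynomial time. The next lemma converts their outputs into probabilities.

**Lemma 1** *Suppose a circuit computes an integer $Z$ from random table rows and free bits, and $|Z|\le B$, where $B$ is a power of two. Then $\mathbb E Z$ can be estimated to within 1/4 by one call to a $c$-estimator with $\varepsilon=1/(8B)$. The call uses the same tables and a circuit larger by $O(1+\log B)$.*

*Proof* Use additional free bits to draw a uniform $u\in\{0,\dots,2B-1\}$, and accept if $u<B+Z$. Then $\mu=1/2+\mathbb EZ/(2B)$. □

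### 4.2 Recovering a Legendre key

We first show how to predict the Legendre function at any point from a short list of its values. We use the elementary identity
$$\sum_{a\in\mathbb F_p}\chi(x+a)\chi(y+a)=-1\qquad(x\ne y). \tag{3}$$

**Lemma 2** *Suppose a $c$-estimator exists, with constant $K$ in (2), and fix $0<\gamma\le1/2$. There is an algorithm with the following property. For every key $k$, with probability $1-o(1)$ over the input to γ-key recovery, it computes $\chi(k+a)$ for any requested $a$ in time $p^{c/2+K\gamma+o(1)}$, with failure probability at most $p^{-2}$.*

*Proof* Keep the first ℓ input pairs $(a_j,b_j)$, where ℓ is the power of two in $(p^\gamma/2,p^\gamma]$. Define the correlation of a candidate key $x$ with these data by
$$\rho(x)=\frac1\ell\sum_{j=1}^{\ell}b_j\,\chi(x+a_j).$$

With probability at least $1-\ell/p$, no $a_j$ equals $-k$, and then $\rho(k)=1$. For $x\ne k$, the summands are independent, lie in $[-1,1]$, and have mean $-1/p$ by (3). Hoeffding's inequality gives
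$$\Pr\big(|\rho(x)|>2\ell^{-1/3}\big)\le2\exp(-\ell^{1/3}/2).$$
Thus, with probability $1-o(1)$, we have $\rho(k)=1$ and $|\rho(x)|\le2\ell^{-1/3}$ for all $x\ne k$. Fix data with this property.

Choose an even constant $d\ge6/\gamma$. Then
$$\sum_{x\ne k}|\rho(x)|^d\le p\,2^d\ell^{-d/3}=O(1/p).$$
Consequently, uniformly in $a$,
$$\sum_x\chi(x+a)\rho(x)^d=\chi(k+a)+O(1/p). \tag{4}$$

Let $j_1,\dots,j_d$ be independent uniform indices in $\{1,\dots,\ell\}$, and set
$$f(x)=(x+a)\prod_{i=1}^d(x+a_{j_i}),\qquad Z=b_{j_1}\cdots b_{j_d}\sum_x\chi(f(x)).$$
Expanding the power in (4) and using the multiplicativity of χ shows that its left side equals $\mathbb EZ$. The polynomial $f$ has odd degree $d+1$. Theorem 2 therefore gives $|Z|\le d\sqrt p$ for every choice of indices, including choices with repetitions.

To compute $Z$, use the known roots of $f$ to write $f=f_0f_1^2$, with $f_0$ monic and squarefree of odd degree. The sum $\sum_x\chi(f_0(x))$ equals the number of solutions of $y^2=f_0(x)$ minus $p$, and Theorem 3(a) computes it. Subtracting $\chi(f_0(x))$ for each distinct root $x$ of $f_1$ gives $\sum_x\chi(f(x))$.

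Hence $Z$ is computed by a circuit of size $(\log p)^{O(1)}$ from $d$ tables, each with rows $(j,a_j,b_j)$. Apply Lemma 1 with $B=\Theta(\sqrt p)$. By (2), one estimate takes time
$$2^{O((\log\log p)^2)}(d\ell+1)^K\,O(p^{c/2})=p^{c/2+K\gamma+o(1)}.$$
The median of $O(\log p)$ estimates is within 1/4 of $\mathbb EZ$ with probability at least $1-p^{-2}$. By (4), for large $p$ the nearest integer is $\chi(k+a)$. □

The following procedure uses these predictions to find the key.

**Algorithm 1** *RecoverKey*

1. Draw $\lceil3\log p\rceil$ independent uniform offsets $u_j\in\mathbb F_p$. Define the signature of $x$ as $\sigma(x)=(\chi(x+u_j))_j$.
2. Set $M=\lceil p^{(2-c)/4}\rceil$.
3. Use Lemma 2 to obtain $\sigma(k+i)$ for $0\le i<M$, and sort these signatures.
4. For $0\le i'\le\lceil p/M\rceil$, compute $\sigma(i'M)$ directly and search for it in the sorted list.
5. On a match with $\sigma(k+i)$, return $i'M-i \bmod p$.

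**Theorem 4** *Suppose a $c$-estimator exists with $0<c<2$, and let $0<\eta<(2-c)/4$. Then for every $\gamma\in(0,1)$, γ-key recovery can be solved in time $O(p^{1-\eta})$. In particular, the Legendre hypothesis is false.*

*Proof* Input pairs may be ignored, so we may assume $\gamma\le1/2$ and $K\gamma<(2-c)/4-\eta$.

By (3), for $x\ne y$ and uniform $u$,
$$\Pr\big(\chi(x+u)=\chi(y+u)\big)=\frac{p-3}{2p}<\frac12.$$
A union bound shows that σ is injective with probability at least $1-1/p$. By Lemma 2, all predictions in step 3 are correct with probability $1-o(1)$.

Regard $k$ as an integer in $[0,p-1]$. One of $k,\dots,k+M-1$ is a multiple of $M$ examined in step 4, so a match occurs. By injectivity, every match gives the correct key.

Step 3 takes time $Mp^{c/2+K\gamma+o(1)}$, and step 4 takes time $p^{1+o(1)}/M$. Both are at most $p^{1-(2-c)/4+K\gamma+o(1)}=O(p^{1-\eta})$. □

### 4.3 Counting solutions of trace systems

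**Theorem 5** *If a $c$-estimator exists, then for every fixed κ, the solutions of a trace system with at most $r^\kappa$ equations of degree at most $r^\kappa$ can be counted in randomized time $2^{cr/2+O(\log^2r)}$. If $c<2$, the trace hypothesis is false.*

*Proof* Since $\mathrm{Tr}(ax^{2i})=\mathrm{Tr}(\sqrt a\,x^i)$, we can rewrite each polynomial so that all its nonconstant terms have odd exponent.

Adding one polynomial to another preserves the solution set. Apply Gaussian elimination over $\mathbb F_2$ to the nonconstant parts. If a constant polynomial of trace 1 appears, there are no solutions. Discard constant polynomials of trace 0. If nothing remains, there are $2^r$ solutions.

Otherwise we have polynomials $f_1,\dots,f_\ell$ such that $f_\xi=\sum_j\xi_jf_j$ has odd degree for every nonzero $\xi\in\mathbb F_2^\ell$. Define $Z(0)=0$ and
$$Z(\xi)=\sum_x(-1)^{\mathrm{Tr}f_\xi(x)}\qquad(\xi\ne0).$$
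The number of solutions is
$$\sum_x\prod_{j=1}^{\ell}\frac{1+(-1)^{\mathrm{Tr}f_j(x)}}2=2^{r-\ell}+\mathbb E_\xi Z(\xi).$$

Theorem 2 gives $|Z|\le r^\kappa2^{r/2}$. The equation $y^2+y=a$ has $1+(-1)^{\mathrm{Tr}\,a}$ solutions. Thus, for $\xi\neq0$, the equation $y^2+y=f_\xi(x)$ has $2^r+Z(\xi)$ solutions. By Theorem 3(b), a circuit of size $r^{O(1)}$ computes $Z$.

Apply Lemma 1 with no tables, add $2^{r-\ell}$, and round. The time bound follows from (2). □

Theorems 4 and 5 prove part 1 of Theorem 1. For parts 2 and 3, it suffices to construct a $c$-estimator from an algorithm with exponent $c$ for the corresponding index.

## 5 Lower bounds for network flow games

We construct a game in which one agent's index is, up to a negligible error, a known multiple of μ. The multiplier must not be too small. This requires care because the edges that simulate the circuit are themselves agents and may be absent from the coalition.

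### 5.1 Evaluating a circuit in a supply network

A *supply network* is a directed graph with uncapacitated *arcs* and an integer balance $w(x)$ at each vertex. It is *feasible* if some nonnegative flow has net outflow $w(x)$ at every vertex $x$. A set of vertices is *closed* if no arc leaves it. When the balances sum to zero, Gale's theorem [12] says that the network is feasible if and only if every closed set $U$ has $w(U)\le0$.

Our network has distinguished vertices $o$ and τ, and *ports* $z_1,\dots,z_{2h}$. An *extension* adds vertices of balance zero and adds arcs. Every added arc must start at a port or a new vertex, and end at τ or a new vertex. A port is *drained* if it reaches τ along added arcs.

**Lemma 3** *Given a circuit Γ with $2h$ inputs, one can construct in polynomial time a supply network $H$ with the following properties.*

(a) *It has $V\ge4h^2$ vertices and at most $5V$ arcs. Its balances are nonzero and sum to zero.*

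(b) *For any extension of $H$, let $x\in\{0,1\}^{2h}$ indicate the drained ports. Adding the arc $e^*=(o,\tau)$ changes the extension from infeasible to feasible if and only if $x$ has exactly $h$ ones and $\Gamma(x)=1$.*

*Proof* Number the gates $1,\dots,G$ in topological order, with gate $G$ the output. Put $A_g=10^{G-g+1}$ for $0\le g\le G$. Each input or gate $u$ is represented by two vertices $u^0,u^1$. For input $i$, these are the port $z_i$ and a vertex $y_i$, respectively. The vertices and arcs are as follows.

- Each $y_i$ has balance $-(2h-1)A_0$. For every $j\ne i$, there is a vertex $y_{ij}$ of balance $2A_0$, with arcs to $y_i$ and $z_j$.
- For a gate $g$ with inputs $u_1,u_2$, the vertices $g^0,g^1$ have balance $-A_g$. For each $(a,b)\in\{0,1\}^2$, there is a vertex $g_{ab}$ of balance $2A_g$, with arcs to $u_1^a$, $u_2^b$ and $g^{g(a,b)}$.
- The vertex $o$ has balance 1 and an arc to $G^1$.
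- Each port has balance $W$, where $W-1$ is the sum of the positive balances listed above.
- The vertex τ has balance $-(2h+1)W$.

We first analyze this network, together with the extension, and afterwards add two vertices to make the balances sum to zero. Let Φ be the maximum balance of a closed set, and put
$$\Phi_0=hW+hA_0+\sum_{g=1}^GA_g.$$
By the choice of $W$, we have $hW<\Phi_0<(h+1)W$.

Every set containing τ has negative balance. A maximizing closed set therefore avoids τ and all drained ports, and it avoids $o$ if $e^*$ is present. Call a closed set of the unextended network *admissible* if it obeys these restrictions. Every admissible set becomes closed in the extension after adding vertices of balance zero. Thus Φ is the maximum balance of an admissible set.

If fewer than $h$ ports are undrained, then $\Phi\le(h-1)W+(W-1)<\Phi_0$. If more than $h$ are undrained, those ports form an admissible set, and $\Phi\ge(h+1)W>\Phi_0$. Both conclusions hold with or without $e^*$.

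Suppose exactly $h$ ports are undrained. Let $U^*$ consist of:

- the undrained ports;
- each $y_i$ with $z_i$ drained, together with the $y_{ij}$ for all undrained $z_j$;
- for each gate $g$, the vertices $g_{ab}$ and $g^{g(a,b)}$, where $(a,b)$ are its input values on $x$.

This set is admissible and has balance $\Phi_0$. For every input or gate $u$, it contains exactly one of $u^0,u^1$, namely the one representing the value of $u$.

We claim that any admissible $U$ differing from $U^*$ outside $o$ has balance less than $\Phi_0$. Order the vertices in layers: first the ports, then layer 0 consisting of all $y_i$ and $y_{ij}$, then one layer for each gate. Consider the first layer in which the sets differ.

If this is the port layer, then $U$ has at most $h-1$ ports, so $w(U)<hW$.

If it is layer 0, consider the vertices $y_i,y_{ij}$ for a fixed $i$. They contribute 0 if $y_i\notin U$. Otherwise they contribute $(2\nu-2h+1)A_0$, where ν is the number of included $y_{ij}$. We have $\nu\le h$ when $z_i$ is drained and $\nu\le h-1$ when it is not. Hence the choice made by $U^*$ is uniquely optimal, and every other choice loses at least $A_0$.

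If it is the layer of gate $g$, agreement on earlier layers leaves only the correct $g_{ab}$ available. The choice made by $U^*$ contributes $A_g$, and every other choice contributes at most 0.

Thus a first difference in layer $g\ge0$ loses at least $A_g$. The later layers and $o$ can gain at most
$$7\sum_{g'>g}A_{g'}+1=\tfrac79(A_g-10)+1<A_g.$$
This proves the claim.

The vertex $o$ can be added to $U^*$ exactly when $\Gamma(x)=1$ and $e^*$ is absent. In that case $\Phi=\Phi_0+1$, and otherwise $\Phi=\Phi_0$. Combining all cases, adding $e^*$ changes $\Phi>\Phi_0$ into $\Phi\le\Phi_0$ precisely under the condition in (b).

It remains to make feasibility equivalent to $\Phi\le\Phi_0$. Let $P$ be the sum of the positive balances and $-Q$ the sum of the negative ones, so that $\Phi_0\le P<Q$. Add a vertex $\omega^-$ of balance $-\Phi_0$, with an arc from every old positive vertex. Add a vertex $\omega^+$ of balance $Q-P+\Phi_0$, with an arc to every old negative vertex. The balances now sum to zero.

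A closed set with no old positive vertex has balance at most 0 if it omits $\omega^+$, and at most $\Phi_0-P\le0$ otherwise. A closed set with an old positive vertex contains $\omega^-$. If it also contains $\omega^+$, it contains every negative vertex, so its balance is at most 0.

Every remaining closed set has the form $U\cup\{\omega^-\}$, with $U$ closed in the old network, and has balance $w(U)-\Phi_0$. Conversely, every set of this form is closed. Gale's theorem now gives feasibility exactly when $\Phi\le\Phi_0$.

Finally, there are $4h^2$ vertices of the forms $y_i,y_{ij}$, and every vertex except $\omega^+$ has out-degree at most 4 in $H$. This proves (a). □

### 5.2 Connecting a sampler to the network

Fix a sampler with circuit $C$. Its acceptance probability is a multiple of $2^{-|C|}$, so accuracy $2^{-|C|-2}$ determines it exactly. We may therefore assume that ε is at least this large.

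Add unused free bits until there are $m=\max(|C|,m_0)$ of them, where $|C|$ is the original size and $m_0$ is a sufficiently large absolute constant. Then
$$\varepsilon\ge2^{-m-2},\qquad d\le m,\qquad R\le2^m, \tag{5}$$
and the tables have at most $m$ columns in total.

We encode the free bits by a string of length $2m$ with exactly $m$ ones. Put
$$N=\binom{2m}{m},\qquad J=\lfloor N/2^m\rfloor.$$
To decode such a string, compute its lexicographic rank in $\{0,\dots,N-1\}$, which is a sum of binomial coefficients. Reject if the rank is at least $J2^m$, and otherwise reduce it modulo $2^m$. Decoding takes polynomial time, every $m$-bit string has exactly $J$ encodings, and
$$J2^m\ge N/2\ge4^m/(4m+2). \tag{6}$$

Use $2m$ *free ports* for this encoding. For every table column, use two more ports, labeled 0 and 1. Thus $h$ is $m$ plus the number of columns.

Define Γ to accept when exactly $m$ free ports are drained, exactly one port of each column is drained, decoding succeeds, and $C$ accepts the resulting input. Here a column's bit is the label of its drained port. Apply Lemma 3. The resulting network has $4m^2\le V\le m^{O(1)}$.

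Extend it as follows. Give each free port an optional arc to τ, called a *switch*. For each table row, create a vertex with its own switch to τ. For each column of that table, add an arc from the port labeled with the row's bit to the row's vertex. All arcs other than switches and $e^*$ are called *fixed*. There are at most $5V+m2^m$ fixed arcs.

The rows of a table are distinct. Therefore exactly one port in each of its columns is drained if and only if exactly one of its switches is on.

Now add a source and a target. Join the source to each positive vertex, and each negative vertex to the target, by a *terminal edge* whose capacity is the absolute value of the balance. There are $V$ terminal edges. Let the quota $q$ be the sum of the positive balances. A flow of value $q$ must saturate every terminal edge, and giving the other arcs capacity $q$ does not affect its existence. We have proved the following.

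**Lemma 4** *Suppose all fixed arcs are present. Then $e^*$ is critical if and only if all terminal edges are present, exactly one switch of each table is on, exactly $m$ free switches are on, and these switches encode an input accepted by $C$.*

In the actual games, each fixed arc is replaced by a *bundle* of $3V$ internally disjoint two-edge paths of capacity $q$. A bundle acts as the fixed arc if at least one path is present. When edges are present with probability θ, it fails with probability $(1-\theta^2)^{3V}$. For $\theta\ge1/2$, this is at most $2^{-V}$.

Both reductions below have error at most
$$\zeta=(6V+m2^m)2^{-V}\le2^{-3m^2}, \tag{7}$$
where the inequality holds for sufficiently large $m_0$.

### 5.3 The Shapley–Shubik index

**Theorem 6** *For every $c>0$, the Shapley–Shubik index in network flow games admits exponent $c$ if and only if circuit estimation does.*

*Proof* Suppose first that circuit estimation admits exponent $c$. The index is a multiple of $1/n!$, so we may assume $\varepsilon\ge1/(4n!)$. Polynomially many random bits generate a permutation within total variation distance $\varepsilon/2$ of uniform. A polynomial-size circuit tests criticality using two maximum-flow computations. Estimating its acceptance probability to within $\varepsilon/2$ suffices.

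For the converse, apply Sect. 5.2 with no tables. Keep each terminal edge as a single edge, and implement each switch by a path of $V$ edges of capacity $q$. The edge $e^*$ also has capacity $q$.

Let edges be present with probability θ, and write $y=\theta^V$. All terminal edges are present with probability $y$, and each switch is independently on with probability $y$. There are $J2^m\mu$ accepted switch settings. If bundles never failed, Lemma 4 would give criticality probability
$$J2^m\mu\;y^{m+1}(1-y)^m.$$

A failed bundle matters only when all terminal edges are present. The error in this expression is therefore at most $5V\theta^V(1-\theta^2)^{3V}$. Considering $\theta\le1/2$ and $\theta\ge1/2$ separately bounds this by $5V2^{-V}$. By (1),
$$|sh_{e^*}-\alpha\mu|\le\zeta,\qquad \alpha=J2^m\int_0^1\theta^{V(m+1)}(1-\theta^V)^m\,d\theta.$$

The rational number α is computable in polynomial time. Since $d\theta/dy=y^{1/V-1}/V\ge1/V$, (6) gives
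$$\alpha\ge\frac{N}{2V}\int_0^1y^{m+1}(1-y)^m\,dy=\frac1{4V(2m+1)}.$$
By (5) and (7), $\zeta\le\alpha\varepsilon/2$ for sufficiently large $m_0$.

Estimate $sh_{e^*}$ to within $\alpha\varepsilon/2$ and divide by α. This estimates μ to within ε. Both $1/\alpha$ and the description length of the game are polynomial in $|C|$, so the exponent is preserved. □

### 5.4 The Banzhaf index

For the Banzhaf index, requiring $V$ particular edges would reduce the multiplier by $2^{-V}$. Parallel copies of a terminal edge do not solve this problem, because excess capacity invalidates Lemma 4. We need a network that usually supplies exactly one unit of capacity and almost never supplies more.

**Lemma 5** *For each $V\ge2$, one can construct in time $2^{O(\log^2V)}$ a two-terminal network with unit capacities such that, when each edge is independently present with probability 1/2, its maximum flow $X$ satisfies*
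$$\Pr(X=0)\le\frac1{2V},\qquad\Pr(X\ge2)\le2^{-V}.$$
*The probability $\Pr(X=0)$ can be computed exactly within the same time bound.*

*Proof* Maximum flows add under parallel composition, and their minimum is taken under series composition. We maintain a network satisfying
$$a:=\Pr(X=0)\le1/4,\qquad\Pr(X\le1)\ge1/2.$$
Start with five parallel two-edge paths. For these, the two probabilities are $243/1024$ and $648/1024$.

In one round, first place 16 copies of the current network in parallel. The resulting flow is 0 with probability $a^{16}$. It is 1 with probability $16a^{15}\Pr(X=1)\ge4a^{15}$.

Next place $u=\lceil1/(4a^{15})\rceil$ copies of this parallel network in series. The new flow $X'$ satisfies
$$\Pr(X'\ge2)\le(1-4a^{15})^u\le1/e$$
and
$$\Pr(X'=0)\le ua^{16}\le a/4+a^{16}\le a/2.$$
Thus the invariant is preserved and $a$ is at least halved.

Stop once $a\le1/(2V^2)$. There are $O(\log V)$ rounds. Each starts with $a>1/(2V^2)$, so it multiplies the size by $V^{O(1)}$. Finally, place $V$ copies in series. This gives both required inequalities.

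The probability of zero flow can be calculated through each composition. It is a dyadic rational whose bit length is at most linear in the number of edges. □

**Theorem 7** *If the Banzhaf index in network flow games admits exponent $c$, then a $c$-estimator exists.*

*Proof* Apply Sect. 5.2 to the given sampler. Replace each terminal edge by a copy of the network of Lemma 5, scaled by that edge's capacity. Let $a$ be the probability that one copy has zero flow.

Implement $e^*$ and each free switch by one edge of capacity $q$. If table $j$ has $\ell_j$ rows, implement each of its switches by a path of $\log\ell_j$ edges of capacity $q$. Such a switch is on with probability $1/\ell_j$.

Compare this game with an ideal experiment on the same random edges. In that experiment, all fixed arcs are present, and a terminal edge is present with its intended capacity exactly when its copy has $X\ge1$. Criticality of $e^*$ agrees in the two experiments unless a bundle fails or some copy has $X\ge2$. These events have total probability at most ζ.

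In the ideal experiment, all terminal edges are present with probability $(1-a)^V\ge1/2$. Every table has exactly one switch on with probability
$$\lambda=\prod_{j=1}^d(1-1/\ell_j)^{\ell_j-1}\ge e^{-d}.$$
Conditional on this event, the selected rows are independent and uniform. Each assignment of the free bits is encoded with probability $J4^{-m}$. These three parts of the experiment are independent, so Lemma 4 yields
$$|\beta_{e^*}-\alpha\mu|\le\zeta,\qquad\alpha=(1-a)^V\lambda J2^{-m}.$$

By (6), $\alpha\ge e^{-d}/(8m+4)$. By (5) and (7), $\zeta\le\alpha\varepsilon/2$ for sufficiently large $m_0$. Estimating $\beta_{e^*}$ to within $\alpha\varepsilon/2$ and dividing by α therefore estimates μ to within ε.

The game and α can be constructed in time $2^{O(\log^2|C|)}(R+1)^{O(1)}$, and $1/\alpha=O(e^d|C|)$. The total running time has the form (2). □

*Proof of Theorem 1* We may assume $c>0$. An algorithm with exponent $c<2$ for any of the three problems gives a $c$-estimator, by Sect. 2.2, Theorem 6 or Theorem 7. Theorems 4 and 5 then refute both hypotheses. □

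## 6 A limit on black-box reductions from satisfiability

One might prefer to derive Theorem 1 from the assumption that satisfiability requires exhaustive search. We show that a reduction using both the formula and the estimator as black boxes cannot do so.

Let $y\in\{0,1\}^N$ be a hidden truth table. An *estimation query* specifies an accuracy ε and a randomized decision tree that reads at most $b\ge1$ entries of $y$. It returns the tree's acceptance probability to within ε and costs $b/\varepsilon$. This models an estimator with exponent 1. Reading one entry is a special case of constant cost.

**Theorem 8** *Suppose an algorithm decides whether $y=0$ with probability at least 2/3, for every valid way of answering its estimation queries. Its worst-case total cost is at least $2N/3$.*

*Proof* We use a hybrid argument, as in [4]. Answer each query with the true probability plus independent uniform noise in $[-\varepsilon,\varepsilon]$.

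For a given query, let $p_i$ be the probability that the tree reads entry $i$ when $y=0$. Then $\sum_ip_i\le b$. Changing only entry $i$ to 1 changes the acceptance probability by at most $p_i$. It therefore changes the distribution of the answer by at most $p_i/(2\varepsilon)$ in total variation.

Couple the executions on these two inputs until their answers first differ. The probability that they ever differ is at most the expected sum of $p_i/(2\varepsilon)$ over the queries made on input 0. Correctness requires this probability to be at least 1/3. Summing over $i$ shows that half the expected cost on input 0 is at least $N/3$. □

The reductions of Sect. 4 avoid this limitation because point counting evaluates a sum over all candidates without examining them individually.

## 7 Conclusions and future research

Under either the Legendre hypothesis or the trace hypothesis, the exponent 2 achieved by the sampling method of [2] is optimal for both power indices in explicitly given network flow games. The same holds for Boolean circuits. The reductions themselves are unconditional: any exponent $c<2$ would recover a Legendre key from $p^\gamma$ outputs, for every fixed $\gamma>0$, in time $O(p^{1-\eta})$ for every $\eta<(2-c)/4$.

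Our networks use large capacities. The results do not cover unit-capacity flow games or connectivity games, and the optimal exponents for those classes remain to be determined. Our Banzhaf reduction also has a quasipolynomial overhead in the circuit size. This suffices for Theorem 1, but a polynomial-size version of Lemma 5 would give a full equivalence as in Theorem 6. Finally, Theorem 8 leaves open a reduction from satisfiability that exploits the structure of the formula.
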